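# A Minimax Analysis of Square-Root Budgets in Robust Inventory Theory

Claude

*Autonomous unpublished manuscript*

Bertsimas and Thiele (2006) select the budgets of uncertainty in their inventory model by minimizing a sum of Scarf bounds, one for each cumulative demand. Each term has its own worst-case distribution. We ask whether a single demand process can be that adverse in all periods at once. Orders are fixed at time 0, and demands are nonnegative and uncorrelated over time, with constant mean $\mu$ and variance $\sigma^2$. Consider an initially empty station with holding cost $h$, shortage cost $p$, no ordering cost, and $\sigma/\mu$ below an explicit level. We show that the minimized sum is the exact minimax cost up to an explicit horizon, and never exceeds that cost by more than $(p+h)\sigma^2/(2\mu)$ per period. When forecast errors are martingale differences, the excess per period converges to $(2\ln 2-1)(p+h)\sigma^2/(8\mu)$. For tree networks with stationary data and ordering costs, we reduce the leading term of the minimax cost to a one-period problem. This term is unchanged if the one-period demand distribution is known and any three periods are independent. At a single station, independence of any four periods strictly lowers it.

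## 1. Introduction

Distribution-free inventory theory begins with Scarf (1958), who found the best order for one period when only the mean and variance of demand are known. Bertsimas and Thiele (2006, §5.1) use his bound to calibrate a multiperiod robust model. They assume uncorrelated demands, bound the expected cost of each period separately, and minimize the total. The resulting budgets of uncertainty grow as the square root of time.

This procedure lets nature change its distribution from one term to the next. In reality, all the terms are functions of one process. Scarf's extremal distribution has two atoms, so a process attaining every bound would keep cumulative demand on two curves and switch between them in a single period. Nonnegative demand eventually rules this out, and the central limit theorem suggests that a constant fraction of the bound should be lost. It is therefore unclear whether the budgets solve the problem for which they were designed.

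To our knowledge, this question has not been studied. Bienstock and Özbay (2008), Gorissen and den Hertog (2013), and Ardestani-Jaafari and Delage (2016) examine the conservatism of the robust formulation for a given uncertainty set. Mamani et al. (2017) build such sets from the central limit theorem. Under moment information, the projection property of Popescu (2007) shows that each Scarf bound is individually tight when demand is unrestricted in sign. Xue et al. (2022) treat orders committed in advance through an exponentially large conic program and its approximations. Xin and Goldberg (2021, 2022) study adaptive policies under marginal moments, or when demand itself is a martingale with known mean and support. Jiang et al. (2026) extend Scarf's model to base-stock systems with independent demands.

Our results, all of which concern orders fixed at time 0 and stationary data, are the following.

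1. For an initially empty station without ordering costs, under condition (4) below, we determine exactly when the minimized sum of Scarf bounds is the minimax cost. The sum has order $T^{3/2}$ over $T$ periods, and its error has exact order $T$.

2. In the same setting, we find the coefficient of $T$ in closed form for martingale forecast errors. For uncorrelated demands we locate it within a factor of 2.4.

3. For tree networks, we identify the leading term of the minimax cost. It is the same for uncorrelated demands as for three-wise independent demands with any prescribed marginal distribution having the given moments.

4. At a single station, four-wise independence with a fixed marginal distribution lowers the leading term by at least one part in sixty.

**Structure of the Paper**

Section 2 describes the model and expresses the slack in the bound. Section 3 treats the single station, and §4 treats networks and limited independence. Section 5 gives two numerical examples, and §6 concludes.

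## 2. The Minimax Approach

### 2.1. The Model and the Budgets

A *plan* is a sequence of orders $u_1,\dots,u_T\ge0$ chosen at time 0. The initial stock is zero, the demands are $w_1,\dots,w_T$, and shortages are backlogged. Let
$$y_k=\sum_{i\le k}(u_i-\mu),\qquad S_k=\sum_{i\le k}(w_i-\mu).$$
The stock at the end of period $k$ is $y_k-S_k$. With $R(x)=\max(hx,-px)$ and $h,p>0$, the expected cost under a demand law $P$ is
$$C_T(y,P)=\sum_{k=1}^T E\,R(y_k-S_k).$$
We consider two classes of laws:

- $\mathcal W$: the demands are nonnegative and uncorrelated, with mean $\mu>0$ and variance $\sigma^2>0$.
- $\mathcal M\subseteq\mathcal W$: in addition, $(S_k)$ is a martingale.

For a class $\mathcal C$, let $\overline C_T(y,\mathcal C)=\sup_{P\in\mathcal C}C_T(y,P)$ and $V_T(\mathcal C)=\inf_y\overline C_T(y,\mathcal C)$. We write
$$a=\sqrt{p/h},\quad b=1/a,\quad \alpha=\frac{p-h}{p+h}=\frac{a-b}{a+b},\quad \lambda=1-\alpha^2,\quad A_k=\sigma\sqrt{k/\lambda}=\frac{a+b}{2}\sigma\sqrt k .$$

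If $S$ has mean zero and variance $v$, the Cauchy–Schwarz inequality gives Scarf's bound
$$E\,R(y-S)=\frac{h-p}{2}y+\frac{h+p}{2}E|S-y|\le\phi(y,v):=\frac{h-p}{2}y+\frac{h+p}{2}\sqrt{y^2+v}.\tag{1}$$
The minimum of $\phi(\cdot,v)$ is $\sqrt{phv}$. The plan minimizing $\sum_k\phi(y_k,k\sigma^2)$, and the minimum value, are
$$y_k^*=\alpha A_k,\qquad B_T=\sigma\sqrt{ph}\sum_{k=1}^T\sqrt k.\tag{2}$$

The budgets in Equation (44) of Bertsimas and Thiele (2006), indexed here from 1, are $\Gamma_k=\min(A_k/\hat w,k)$, where $\hat w$ is the half-length of the demand interval. When $\hat w\Gamma_k=A_k$, their robust program charges period $k$ the amount
$$\max\{h(y_k+A_k),\,p(A_k-y_k)\}=\sigma\sqrt{phk}+R(y_k-y_k^*).\tag{3}$$
For the single station we assume
$$A_1\le\hat w\le\mu,\qquad b\sigma\le\mu.\tag{4}$$
Then $\hat w\Gamma_k=A_k$ and $y^*$ has nonnegative orders, so the robust program has solution $y^*$ and value $B_T$. The last inequality in (4) follows from the others when $p\ge h$. It ensures that (1) agrees at $y^*$ with the version of Scarf's bound for nonnegative variables.

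### 2.2. The Slack in the Bound

Define
$$Z_k=S_k/A_k-\alpha,\qquad \delta_k=E(|Z_k|-1)^2 .$$
The values $Z_k=1$ and $Z_k=-1$ correspond to Scarf's atoms $a\sigma\sqrt k$ and $-b\sigma\sqrt k$. For uncorrelated demands,
$$EZ_k=-\alpha,\qquad EZ_jZ_k=\alpha^2+\lambda\sqrt{j/k}\quad(j\le k).\tag{5}$$

**Lemma 2.1 (Slack and Switching).** *Let the demands be uncorrelated, with mean $\mu$ and variance $\sigma^2$.*

(a) $B_T-C_T(y^*,P)=\frac{p+h}{4}\sum_{k\le T}A_k\delta_k$.

(b) *For $j<k$ and $0<\eta<1$,*
$$P(Z_j\ge1-\eta,\ Z_k\le-1+\eta)=\frac\lambda4\Big(1-\sqrt{j/k}\Big)+O\Big(\sqrt{\delta_j}+\sqrt{\delta_k}\Big),$$
*where the implied constant depends only on $\eta$.*

**Proof.** (a) Since $EZ_k^2=1$, we have $\delta_k=2(1-E|Z_k|)$. The slack in (1) is $\frac{p+h}2A_k(1-E|Z_k|)$.

(b) By (5), $E(1+Z_j)(1-Z_k)=\lambda(1-\sqrt{j/k})$. Set $\operatorname{sign}0=1$, so that $\|Z_i-\operatorname{sign}Z_i\|_2=\sqrt{\delta_i}$. Replacing $Z_j$ and $Z_k$ by their signs changes the expectation by at most $2\sqrt{\delta_j}+2\sqrt{\delta_k}$, and turns it into $4P(Z_j\ge0,Z_k<0)$. Finally, $P(|Z_i-\operatorname{sign}Z_i|>\eta)\le\sqrt{\delta_i}/\eta$. □

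## 3. The Single-Station Case

We use the notation
$$\gamma=\frac{(p+h)\sigma^2}{\mu},\qquad \omega=\frac{2\ln2-1}{8}\approx0.0483,\qquad g(x)=\big(\max(1-|x|,0)\big)^2 .$$
Direct integration gives
$$\int_{-1}^1\frac{g(x)}{1-x}\,dx=4\ln2-2=16\,\omega .$$

### 3.1. Adverse Demand Processes

Let $\psi(S)=\min_yE\,R(y-S)$. Every plan costs at least $\sum_k\psi(S_k)$, so we look for processes that make this sum large. Our processes stay between a floor and a ceiling. In each step they either jump to the ceiling or move toward the floor. They are relatives of the Azéma martingales (Émery 1989) and of the martingales with prescribed marginals of Madan and Yor (2002).

**Lemma 3.1 (A Confined Martingale).** *Let $0=r_0\le r_1\le\dots\le r_T$ satisfy*
$$r_k^2-(k-1)\sigma^2\ge\sigma^2\max\Big\{1,\frac{ar_{k-1}+br_k}{\mu}\Big\},\qquad k=1,\dots,T.\tag{6}$$
*Then some law in $\mathcal M$ has $\psi(S_k)\ge\sqrt{ph}\,k\sigma^2/r_k$ for all $k\le T$.*

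**Proof.** We construct $S_k\in[-br_k,ar_k]$ by induction. Given $S_{k-1}$, set
$$U=ar_k-S_{k-1},\qquad D=S_{k-1}+br_k,\qquad\theta=\frac{\sigma^2}{r_k^2-(k-1)\sigma^2}.$$
Let $S_k-S_{k-1}$ equal $U$ or $-\theta D$, with probabilities giving conditional mean zero. By (6), $\theta\le1$ and $\theta D\le\theta(ar_{k-1}+br_k)\le\mu$. Hence $S_k$ lies in its interval and $w_k\ge0$. The conditional variance is $\theta UD$. Since $ab=1$, we have $E[UD]=r_k^2-(k-1)\sigma^2$, so $w_k$ has variance $\sigma^2$.

The variable $\ell=\sqrt{ph}\,S_k/r_k$ lies in $[-h,p]$. Therefore, for every $y$,
$$E\,R(y-S_k)\ge E[\ell(S_k-y)]=\sqrt{ph}\,k\sigma^2/r_k.\qquad\square$$

Over long horizons, nature does better by descending as fast as nonnegativity allows.

**Lemma 3.2 (Descent at Full Speed).** *For every $\epsilon>0$ there is an infinite demand sequence in $\mathcal M$ such that, for all large $k$,*
$$\psi(S_k)\ge\sigma\sqrt{phk}-\omega\gamma-\epsilon.$$

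**Proof.** We build a martingale with small steps, evaluate its cost, and then group the steps into periods.

*The martingale.* Fix a positive integer $N$ and set
$$\tau^2=\frac{\sigma^2}N,\qquad d=\frac{\mu}{N+3},\qquad s=\frac{\tau^2}{4d}\int_{-1}^1\frac{\operatorname{sign}x-x}{1-x}\,dx .$$
The ceiling is $\overline M_i=s+a\tau\sqrt i$ and the floor is $\underline M_i=s-b\tau\sqrt i$. The band between them has half-width $H_i=(a+b)\tau\sqrt i/2$ and center $s+\alpha H_i$.

Choose $i_0$ so large that, from $i_0$ on, the band contains 0 and the floor falls by at most $d$ per step. Let $M_{i_0}=0$. Given $M_i$, let $M_{i+1}$ equal $\overline M_{i+1}$ or $\max(M_i-d,\underline M_{i+1})$, with conditional mean $M_i$. Put
$$X_i=(M_i-s-\alpha H_i)/H_i\in[-1,1].$$

A path on the floor stays there until it jumps to the ceiling. Thus, for large $i$, a path strictly inside the band is at $x_{ji}=\overline M_j-(i-j)d$, where $j$ is its last visit to the ceiling and $i-j=O(\sqrt i)$. Let $\pi_{ji}$ be the probability of this event, and let $\pi_{jj}=P(M_j=\overline M_j)$. The martingale property gives
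$$\pi_{j,l+1}(\overline M_{l+1}-x_{j,l+1})=\pi_{jl}(\overline M_{l+1}-x_{jl}),$$
and hence
$$\pi_{ji}(\overline M_i-x_{ji})=\pi_{jj}(\overline M_{j+1}-\overline M_j)\prod_{l=j+1}^{i-1}\Big(1+\frac{\overline M_{l+1}-\overline M_l}{\overline M_l-x_{jl}}\Big).\tag{7}$$

Because $\overline M_l-x_{jl}\ge(l-j)d$, the product is $1+O(i^{-1/2}\log i)$, and $P(|X_i|<1)=O(i^{-1/2}\log i)$. Since $EX_i=-\alpha-s/H_i$, it follows that $\pi_{ii}\to b/(a+b)$. Thus (7) equals $(1+o(1))\tau^2/(4H_i)$, uniformly in $j$. The points $x_{ji}$ fill the band with spacing $d+o(1)$. For every bounded Riemann integrable $f$ we obtain
$$H_i\,E\big[(1-X_i)f(X_i);\,|X_i|<1\big]\longrightarrow\frac{\tau^2}{4d}\int_{-1}^1f(x)\,dx.\tag{8}$$

The variance of a step is $E[(\overline M_{i+1}-M_i)\min(d,M_i-\underline M_{i+1})]$. The ceiling contributes $o(1)$. The interior contributes $\tau^2/2+o(1)$, by (8) with $f=1$. The floor contributes
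$$\frac{a}{a+b}\cdot2H_i\cdot\frac{b\tau}{2\sqrt i}+o(1)=\frac{\tau^2}2+o(1).$$
Hence the step variance tends to $\tau^2$.

*The cost.* By (8) and the choice of $s$, we have $E\operatorname{sign}X_i=-\alpha+o(1/H_i)$. At the center of the band, the convex function $y\mapsto E\,R(y-M_i)$ therefore has the subgradient
$$-\tfrac{p+h}{2}(\alpha+E\operatorname{sign}X_i)=o(1/H_i).$$
Its minimum is attained in the band, so it is within $o(1)$ of the value at the center. By (1), that value is at least
$$\sqrt{ph\operatorname{Var}M_i}-\tfrac{p+h}2H_i\big(\|X_i\|_2-E|X_i|\big).$$
Moreover,
$$\|X_i\|_2-E|X_i|=\frac{\operatorname{Var}|X_i|}{\|X_i\|_2+E|X_i|}\le\big(\tfrac12+o(1)\big)E\,g(X_i).$$
Applying (8) to $f(x)=g(x)/(1-x)$ yields
$$\psi(M_i)\ge\sqrt{ph\operatorname{Var}M_i}-\frac{N+3}{N}\,\omega\gamma-o(1).\tag{9}$$

*The periods.* Let the step from $M_i$ to $M_{i+1}$ occur at an independent uniform time in $(i,i+1)$. This defines a martingale $M(t)$ whose variance is continuous in $t$. Let $t_0=i_0$, and let $t_k$ be the largest $t\le t_{k-1}+N+1$ for which $\operatorname{Var}M(t)-\operatorname{Var}M(t_{k-1})\le\sigma^2$. Define
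$$w_k=\mu+M(t_k)-M(t_{k-1})+\zeta_k .$$
Here the $\zeta_k\ge-d$ are independent mean-zero variables, independent of $M$, that bring the variance of $w_k$ up to $\sigma^2$.

At most $N+2$ steps occur in a period, so $w_k\ge\mu-(N+3)d=0$. The sequence is therefore in $\mathcal M$. Since $(N+1)\tau^2>\sigma^2$, we have $\zeta_k=0$ for large $k$, and $\operatorname{Var}M(t_k)=k\sigma^2-O(1)$.

By Jensen's inequality, $\psi(S_k)\ge\psi(M(t_k))$. The law of $M(t_k)$ is a mixture of those of $M_i$ and $M_{i+1}$, where $i=\lfloor t_k\rfloor$, so $\psi(M(t_k))\ge\min\{\psi(M_i),\psi(M_{i+1})\}$. The result follows from (9) with $N$ large. □

### 3.2. The Effect of Nonnegative Demand

We now show that some loss is unavoidable. Cumulative demand must switch from the upper atom to the lower one, and it can only do so slowly.

**Lemma 3.3 (Unavoidable Slack).** *As $T\to\infty$,*

(a) $\overline C_T(y^*,\mathcal W)\le B_T-\gamma T/48+o(T)$.

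(b) $\overline C_T(y^*,\mathcal M)\le B_T-\omega\gamma T+o(T)$.

**Proof.** Take any sequence of laws in the class, one for each $T$. By Lemma 2.1(a), we must bound $\sum_kA_k\delta_k$ from below, so we may assume that this sum is $O(T)$. The Cauchy–Schwarz inequality then gives
$$\sum_{k\le T}\sqrt{\delta_k}=O(T^{3/4}).\tag{10}$$
Call $k$ *good* if $\sqrt{\delta_k}\le T^{-1/8}$. All but $o(T)$ periods are good. Fix $\eta\in(0,1)$.

(a) Fix $n$, and choose good periods $k_1<\dots<k_n$ with $k_l/T\to l/n$. Let $j=k_l$ and $k=k_{l+1}$. Nonnegativity of $w_{i+1}$ gives
$$Z_{i+1}+\alpha\ge\sqrt{i/(i+1)}\,(Z_i+\alpha)-\mu/A_{i+1}.$$
Hence $Z_{i+1}\ge\min(Z_i,1)-m$ for $i\ge j$, where $m=\mu/A_j+2/j$.

On the event of Lemma 2.1(b), the path therefore visits every interval $[x-m,x)$ contained in $(-1+\eta,1-\eta)$. Summing over disjoint intervals, we find that on this event
$$\sum_{j<i<k}(|Z_i|-1)^2\ge\frac1m\Big(\int_{-1+\eta}^{1-\eta}g(x)\,dx-o(1)\Big)=\frac{2(1-\eta^3)-o(1)}{3m}.$$
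Since $\lambda A_j^2=\sigma^2j$, Lemma 2.1(b) yields
$$\sum_{j<i<k}A_i\delta_i\ge(1-\eta^3)\frac{\sigma^2}{6\mu}\,j\Big(1-\sqrt{j/k}\Big)-o(T).$$
Now sum over $l$, and note that $\sum_{l<n}(l/n)(1-\sqrt{l/(l+1)})\to1/2$ as $n\to\infty$. Letting $\eta\to0$ gives $\sum_kA_k\delta_k\ge\sigma^2T/(12\mu)-o(T)$, which proves (a).

(b) We use a test function in the manner of Burkholder (1984). Let
$$K=\int_{-1}^1\frac{g(u)}{1+\eta-u}\,du,\qquad
\Psi(x)=\begin{cases}\displaystyle\int_x^{1+\eta}\frac{g(u)}{1+\eta-u}\,du,&x\le1+\eta,\\[2mm] K,&x>1+\eta,\end{cases}$$
and let $\Phi(x)=(1+\eta-x)\Psi(x)$. We claim that, for $m>0$ and $z\ge x-m$,
$$\Phi(z)-(1+\eta-z)\Psi(x)\le m\Big(1+\frac m\eta\Big)\big(\big||x|-1\big|+m\big)^2.\tag{11}$$
The left side equals $(1+\eta-z)(\Psi(z)-\Psi(x))$, which is nonpositive unless $z<x\le1+\eta$. In that case it equals
$$\int_z^xg(u)\,\frac{1+\eta-z}{1+\eta-u}\,du.$$
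Here $g(u)\le(||x|-1|+m)^2$, and the fraction is at most $1+m/\eta$ wherever $g(u)\neq0$. This proves (11).

Apply (11) with $x=Z_k$, $z=Z_k':=Z_k+(w_{k+1}-\mu)/A_k$, and $m=m_k:=\mu/A_k$. The martingale property gives $E[(1+\eta-Z_k')\Psi(Z_k)]=E\Phi(Z_k)$. Therefore
$$k\big(E\Phi(Z_k')-E\Phi(Z_k)\big)\le km_k\Big(1+\frac{m_k}\eta\Big)\big(\sqrt{\delta_k}+m_k\big)^2=\frac{\mu\lambda}{\sigma^2}A_k\delta_k+O\big(\sqrt{\delta_k}+k^{-1/2}\big).\tag{12}$$

On the other hand, $Z_k'=Z_{k+1}+\theta_k(Z_{k+1}+\alpha)$ with $\theta_k=\sqrt{1+1/k}-1$. The function $\Phi$ is Lipschitz. Its derivative is Lipschitz near $\pm1$, with $\Phi'(1)=0$ and $\Phi'(-1)=-K$. Consequently, for $0<\theta\le1$ and $s=\operatorname{sign}x$,
$$\Phi(x+\theta(x+\alpha))-\Phi(x)=\theta\,\Phi'(s)(s+\alpha)+O\big(\theta(|x-s|+\theta)\big),$$
uniformly in $x$. By (5), $P(Z_k<0)=(1+\alpha)/2+O(\sqrt{\delta_k})$. It follows that
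$$k\big(E\Phi(Z_k')-E\Phi(Z_{k+1})\big)=\frac{\lambda K}{4}+O\big(\sqrt{\delta_{k+1}}+k^{-1}\big).\tag{13}$$
Since $\Phi(1)=0$, we also have $e_k:=E\Phi(Z_k)-\frac{1+\alpha}2\Phi(-1)=O(\sqrt{\delta_k})$. Combining (12) and (13),
$$\frac{\mu\lambda}{\sigma^2}A_k\delta_k\ge\frac{\lambda K}4+k(e_{k+1}-e_k)-O\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}+k^{-1/2}\big).$$

Sum over $k<T'$, where $T'=T-o(T)$ is the last good period. By (10), the errors total $o(T)$, and
$$\sum_{k<T'}k(e_{k+1}-e_k)=(T'-1)e_{T'}-\sum_{k<T'}e_k=o(T).$$
Thus $\sum_kA_k\delta_k\ge K\sigma^2T/(4\mu)-o(T)$. As $\eta\to0$, $K$ increases to $16\omega$, which proves (b). □

### 3.3. The Minimax Cost

We can now state the main result.

**Theorem 3.4 (Minimax Cost at a Single Station).** *Consider the model of §2.1 under condition (4).*

(a) *For every $T$,*
$$B_T-\tfrac12\gamma T\le V_T(\mathcal M)\le V_T(\mathcal W)\le\overline C_T(y^*,\mathcal W)\le B_T.$$

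(b) *For $\mathcal C=\mathcal M$ or $\mathcal W$, we have $V_T(\mathcal C)=B_T$ if and only if*
$$\sigma\Big(\sqrt{(T-1)p/h}+\sqrt{Th/p}\Big)\le\mu.\tag{14}$$
*In that case $y^*$ is exactly minimax.*

(c) *Both $V_T(\mathcal M)$ and $\overline C_T(y^*,\mathcal M)$ equal*
$$\sigma\sqrt{ph}\sum_{k=1}^T\sqrt k-\frac{2\ln2-1}{8}\cdot\frac{(p+h)\sigma^2}{\mu}\,T+o(T).$$

(d) *Both $V_T(\mathcal W)$ and $\overline C_T(y^*,\mathcal W)$ lie between $B_T-\omega\gamma T-o(T)$ and $B_T-\gamma T/48+o(T)$.*

**Proof.** (a) Only the first inequality needs proof. Let $\beta=(a+b)\sigma^2/\mu$. For $k\ge1$, let $r_k$ be the positive root of $r^2-\beta r=k\sigma^2$. The left side of (6) is then $\sigma^2+\beta r_k$, so (6) holds. Moreover,
$$k\sigma^2/r_k=r_k-\beta\ge\sigma\sqrt k-\beta/2.$$
Since $\sqrt{ph}\,\beta=\gamma$, Lemma 3.1 gives the claim.

(b) If (14) holds, then $r_k=\sigma\sqrt k$ satisfies (6), so $V_T(\mathcal M)=B_T$. Conversely, suppose that $V_T(\mathcal C)=B_T$. For $T=1$, (14) is part of (4). For $T\ge2$, Lemma 2.1(a) gives laws in $\mathcal W$ along which $\delta_{T-1}$ and $\delta_T$ tend to zero. By Lemma 2.1(b), for every $\eta$ one of them gives positive probability to $\{Z_{T-1}\ge1-\eta,\ Z_T\le-1+\eta\}$. On this event,
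$$0\le w_T\le\mu-\sigma\big(a\sqrt{T-1}+b\sqrt T\big)+2\eta A_T.$$
Letting $\eta\to0$ gives (14).

Parts (c) and (d) follow from Lemmas 3.2 and 3.3. □

**Remarks.** 1. Under martingale errors, the worst-case cost of $y^*$ exceeds the minimax cost by $o(1)$ per period, although the cost per period grows as $\sqrt T$.

2. A unit ordering cost $c\in[0,p]$ adds $c(T\mu+y_T)$ to the cost. In the last period of Lemma 3.1, use the multiplier $\ell=c+(1-c/p)\sqrt{ph}\,S_T/r_T$, which lies in $[-h,p]$. Every plan then has worst-case cost at least
$$cT\mu+\sqrt{ph}\,\sigma^2\Big(\sum_{k\le T}\frac{k}{r_k}-\frac cp\,\frac T{r_T}\Big).\tag{15}$$

## 4. The Network Case

### 4.1. The Model

The processes of §3 have occasional demands of order $\sqrt k$. We now show that the leading term survives when the marginal distribution is prescribed, and may be bounded. We do so for the uncapacitated tree networks of Bertsimas and Thiele (2006, §4.1).

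Installation $i$ supplies the installations in $N(i)$, and its echelon contains the sinks in $O(i)$. There are $J$ sinks. For $x\in\mathbb R^J$, write $x[i]=\sum_{s\in O(i)}x_s$. The demand vectors $W(t)$ have mean $\mu>0$ and covariance $\Sigma\succ0$. Let $S(t)=\sum_{k\le t}(W(k)-\mu)$.

A plan specifies nondecreasing cumulative orders $U_i(t)$, with $U_i(0)=0$. Each installation starts with stock $I_i\ge0$, and a supplier can ship only what it holds:
$$\sum_{j\in N(i)}U_j(t)\le I_i+U_i(t-1).\tag{16}$$
Let $y_i(t)$ be the initial stock of echelon $i$ plus $U_i(t)-t\mu[i]$. By (16), $y(t)$ lies in the cone
$$Y=\Big\{y:\ y_i\ge\sum_{j\in N(i)}y_j\text{ for every nonsink }i\Big\}.$$
Period $t$ costs $L(y(t),S(t))$ plus fixed and variable ordering costs, where
$$L(y,x)=\sum_iR_i(y_i-x[i])$$
and $R_i$ has rates $h_i,p_i>0$. All cost parameters are nonnegative and constant in time.

The class $\mathcal W$ now consists of nonnegative demand vectors with these moments that are uncorrelated across periods. Fix any law $F$ on $\mathbb R_+^J$ with mean $\mu$ and covariance $\Sigma$. For $r\ge2$, let $\mathcal I_r(F)\subseteq\mathcal W$ be the class in which every $W(t)$ has law $F$ and any $r$ of these vectors are independent.

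Finally, let $\mathcal N$ be the set of laws of vectors $\xi\in\mathbb R^J$ with mean zero and covariance $\preceq\Sigma$. Define the one-period problem
$$G(y)=\max_{\mathcal N}E\,L(y,\xi),\qquad\kappa=\min_{y\in Y}G(y).$$
The set $\mathcal N$ is convex, weakly compact, and uniformly integrable, and $G$ is coercive. Hence both extrema are attained.

### 4.2. Three-Wise Independent Demands

The central limit theorem is known to fail under pairwise independence (Janson 1988) and under three-wise independence with general marginals (Boglioni Beaulieu et al. 2021, Raič 2025). Here we need to prescribe how it fails at all times simultaneously. We use the standard reduction of limited independence to moment conditions on counts (see Benjamini et al. 2012). Write $d_1$ for the Wasserstein distance of order one.

**Lemma 4.1 (Prescribed Block Sums).** *Let $F_0$ be a law on $\mathbb R^J$ with mean zero and covariance $I$, and let $r\ge2$. Let $Z\in\mathbb R^{Jm}$ satisfy one of the following:*

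(i) *$Z$ is bounded and has the standard Gaussian moments through degree $r$.*

(ii) *$r=3$, and $Z$ has mean zero and covariance $\preceq I$.*

*Then for each $n$ there are $mn$ vectors with law $F_0$, $r$-wise independent, whose $m$ sums over consecutive blocks of length $n$, divided by $\sqrt n$, converge jointly to $Z$ in $d_1$.*

**Proof.** It suffices to come within any given distance of $Z$ for all large $n$.

*Reduction of (ii) to (i).* Condition $Z$ on a fine finite partition and shrink it slightly. We may then assume that it is bounded, with covariance $C\prec I$. Cubes span the symmetric tensors of order three, so $-E[Z^{\otimes3}]=\sum_lc_le_l^{\otimes3}$ for finitely many vectors $e_l$. By giving these vectors small weights and adding others with $c_l=0$, we can also write $I-C=\sum_lv_le_le_l'$ with all $v_l>0$.

Take independent variables $\zeta_l$, independent of $Z$, each equal to zero with probability $1-\theta$. Otherwise, let $\zeta_l$ be $\theta^{-1/2}$ times a two-point variable with mean zero, variance $v_l$, and third moment $c_l\sqrt\theta$. Then $Z+\sum_l\zeta_le_l$ satisfies (i), and $E|\zeta_l|\le\sqrt{\theta v_l}$ is arbitrarily small.

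*Smoothing.* Assume (i), and fix a small $\eta>0$. Let $Z^0$ be an independent standard Gaussian vector. Let $\nu$ be the mixture of the laws of $\sqrt{1-\eta^2}Z+\eta Z^0$ and $Z^0$, with weights $1-\eta$ and $\eta$. It has Gaussian moments through degree $r$, and tends to the law of $Z$ in $d_1$ as $\eta\to0$. Because $Z$ is bounded, the density $\rho_0\ge\eta$ of $\nu$ with respect to Gaussian measure is bounded and continuous.

*Labels.* For $X\sim F_0$, choose a finitely valued function $\Lambda(X)$, the label, with
$$E\big|X-E[X\mid\Lambda]\big|^2\le\eta^2.$$
Let the vector $f(\Lambda)$ be an orthonormal basis of the mean-zero functions of the label. Then $E[X\mid\Lambda]=HOf(\Lambda)$, where $O$ has orthonormal rows and $H$ is the square root of the covariance of $E[X\mid\Lambda]$. In particular, $\|I-H\|\le\eta^2$.

Let $Q=F_0^{\otimes mn}$. Let $\Xi_n=(\Xi_{n1},\dots,\Xi_{nm})$ collect the block sums of $f(\Lambda(X_t))$, divided by $\sqrt n$. Under $Q$, $\Xi_n$ converges to a standard Gaussian vector, with all its moments. The function $\rho(x)=\rho_0(Ox_1,\dots,Ox_m)$ is a density with respect to this limit, and it preserves the moments through degree $r$.

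*Correction.* Let $q(x)$ list the monomials of degree at most $r$. Let $\chi\ge0$ be continuous, compactly supported, and not identically zero. We seek $\rho_n=\rho+\chi\,\vartheta_n'q$ such that
$$E_Q[\rho_n(\Xi_n)q(\Xi_n)]=E_Q[q(\Xi_n)].\tag{17}$$
This is a linear system in $\vartheta_n$. Its matrix $E_Q[(\chi qq')(\Xi_n)]$ has a positive definite limit, and its right side $E_Q[((1-\rho)q)(\Xi_n)]$ tends to zero. Hence, for large $n$, it has a solution $\vartheta_n\to0$, and $P=\rho_n(\Xi_n)Q$ is a probability measure.

*Verification.* The label counts in the blocks determine $\Xi_n$ and are affine functions of it. Given these counts, the labels in each block are in uniformly random order, independently across blocks. The conditional probability that $r$ specified positions carry specified labels is thus a constant times a product of falling factorials of counts. It is a polynomial in $\Xi_n$ of degree at most $r$. By (17), any $r$ labels have the same joint law under $P$ and $Q$. The two measures agree conditionally on all labels, so under $P$ the vectors $X_t$ are $r$-wise independent with law $F_0$.

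By pairwise independence, the $j$th normalized block sum is within $\eta+\eta^2\sqrt J$ of $O\Xi_{nj}$ in $L^2(P)$. Under $P$, the vector $(O\Xi_{nj})_j$ converges in law to $\nu$ with bounded second moments, and hence converges in $d_1$. Since $\eta$ is arbitrary, the lemma follows. □

**Lemma 4.2 (One Shape at All Times).** *For every $\xi$ with law in $\mathcal N$, there are laws in $\mathcal I_3(F)$, one for each $T$, such that*
$$\max_{t\le T}d_1\big(S(t),\sqrt t\,\xi\big)=o(\sqrt T).$$

**Proof.** Let $\xi_1$ be a copy of $\xi$. Let $\xi_{j+1}=\xi_j$ with probability $\sqrt{j/(j+1)}$, and otherwise let it be a fresh copy. Then $\sqrt j\,\xi_j$ is a martingale. Its increments are uncorrelated, and each has the covariance of $\xi$.

Fix $m$ and let $n=\lfloor T/m\rfloor$. After standardizing by $\Sigma^{-1/2}$, apply Lemma 4.1(ii) to the first $m$ increments. Fill the remaining periods with independent demands. Then $d_1(S(jn),\sqrt{jn}\,\xi)=o(\sqrt n)$ for $0\le j\le m$. Over at most $n$ periods, both $S(t)$ and $\sqrt t\,\xi$ change by at most $\sqrt{n\operatorname{tr}\Sigma}$ in $L^2$. The maximum is therefore at most $(2\sqrt{\operatorname{tr}\Sigma}+o(1))\sqrt{T/m}$, and $m$ is arbitrary. □

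**Theorem 4.3 (Minimax Cost of a Tree Network).** *In the model of §4.1, let $\mathcal I_3(F)\subseteq\mathcal C\subseteq\mathcal W$.*

(a) *For each $y\in Y$ there is a feasible plan with $y(t)=\sqrt t\,y+O(1)$. Every such plan has worst-case cost $(\frac23G(y)+o(1))T^{3/2}$ over $\mathcal C$.*

(b) $V_T(\mathcal C)=(\frac23\kappa+o(1))T^{3/2}$.

**Proof.** (a) Let $\tilde U_i(t)=t\mu[i]+\sqrt t\,y_i$. These functions are positive and increasing from some $t_0\ge1$ on, and $\tilde U_i\ge\sum_{j\in N(i)}\tilde U_j$ at each nonsink. Let $l_i$ be the depth of installation $i$. Set $U_i(t)=\tilde U_i(t-l_i)$ if $t-l_i\ge t_0$, and $U_i(t)=0$ otherwise. This plan satisfies (16) and has the required form.

Any plan of this form has ordering costs $O(T)$. Under every law in $\mathcal W$, the law of $S(t)/\sqrt t$ is in $\mathcal N$. Since $L$ is positively homogeneous and Lipschitz, the total cost is at most $G(y)\sum_t\sqrt t+O(T)$. Lemma 4.2, applied to a law attaining $G(y)$, gives the matching lower bound.

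(b) The upper bound follows from (a). The function $E\,L(y,\xi)$ is convex and continuous in $y$, and is affine and continuous on the compact convex set $\mathcal N$. By the minimax theorem of Sion (1958), some $\xi^*$ with law in $\mathcal N$ satisfies $E\,L(y,\xi^*)\ge\kappa$ for all $y\in Y$. Apply Lemma 4.2 to $\xi^*$. Every feasible plan has $y(t)\in Y$, so
$$E\,L(y(t),S(t))\ge\kappa\sqrt t-o(\sqrt T),$$
uniformly in the plan and in $t$. Summing over $t$ completes the proof. □

Thus, treating the periods separately loses nothing to leading order. Treating the echelons separately may lose something.

**Corollary 4.4 (Series Systems and Depots).** *Let $\mathcal C$ be as in Theorem 4.3.*

(a) *Consider a series system in which $p_i/h_i$ is the same at all echelons and (4) holds. Every optimal solution of the robust program with budgets $\Gamma_t=A_t/\hat w$ has worst-case cost $(1+o(1))V_T(\mathcal C)$.*

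(b) *Consider a depot $0$ supplying $J$ stores, with $\Sigma=\sigma^2I$ and $p_i=h_i$ for all $i$. Then $\kappa$ equals the sum of the echelons' Scarf values,*
$$\bar\kappa=\sigma\Big(h_0\sqrt J+\sum_{s=1}^Jh_s\Big),$$
*if and only if $J$ is a perfect square.*

**Proof.** (a) The robust program minimizes the ordering costs plus the terms (3) for all echelons, subject to (16). The function $\phi(\cdot,t\sigma^2)$ has slopes in $[-p,h]$ and agrees with (3) at $y_t^*$, so it never exceeds (3). The worst-case cost of an optimal solution is therefore at most the robust optimum.

Evaluating the plan of Theorem 4.3(a) with all $y_i=\alpha A_1$ shows that this optimum is at most
$$\sigma\sum_i\sqrt{p_ih_i}\sum_{t\le T}\sqrt t+O(T).$$
Conversely, take $\xi$ with mean zero on $\{a\sigma,-b\sigma\}$. The multiplier in Lemma 3.1 gives $\kappa\ge\sigma\sum_i\sqrt{p_ih_i}$.

(b) By (1), $\kappa\le G(0)\le\bar\kappa$. If equality holds, a law attaining $G(0)$ has $|\xi_s|=\sigma$ for all $s$ and $|\sum_s\xi_s|=\sigma\sqrt J$ almost surely. Hence $\sqrt J$ is an integer.

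Conversely, if $\sqrt J$ is an integer, it has the parity of $J$. Let $\xi/\sigma$ be uniform on the sign vectors with sum $\pm\sqrt J$. This law is symmetric and exchangeable, and its sum has variance $J$, so its covariance is $I$. By symmetry, $y=0$ minimizes $E\,L(y,\xi)$, and the minimum is $\bar\kappa$. □

### 4.3. Four-Wise Independent Demands

The number three in Theorem 4.3 cannot be increased. Narayanan (2018) finds the same dividing line for maximal inequalities.

**Theorem 4.5 (Four Periods Make a Difference).** *In the single-station model of §2.1 under (4), for every fixed law $F$ on $\mathbb R_+$ with mean $\mu$ and variance $\sigma^2$,*
$$\limsup_{T\to\infty}\frac{\overline C_T(y^*,\mathcal I_4(F))}{B_T}\le\frac{59}{60}.$$

**Proof.** Replace each $w_k-\mu$ by a bounded function of $w_k$ with mean zero and variance $\sigma^2$, at $L^2$ distance at most $\eta$. This preserves four-wise independence and changes the cost by $O(\eta T^{3/2})$. We will not use nonnegativity, so we may assume that $F$ is bounded.

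For real $t$, let $k=\lceil t\rceil$, $j=\lceil16t/25\rceil$, and $\Delta=Z_k-Z_j$. By (5), $E\Delta^2\to2\lambda/5$ as $t\to\infty$. The variable $\Delta$ is a combination of the centered demands with coefficients $O(t^{-1/2})$. Four-wise independence therefore gives $E\Delta^4=3(E\Delta^2)^2+O(1/t)$.

The inequality $4(x-1)\le\frac{27}{64}x^4$ implies
$$\Delta^2-\tfrac{27}{64}\Delta^4\le\operatorname{dist}(\Delta,\{-2,0,2\})^2\le2(|Z_j|-1)^2+2(|Z_k|-1)^2.$$
Write $e(t)=\delta_{\lceil t\rceil}/(2\lambda)$. Taking expectations,
$$e(t)+e(16t/25)\ge\frac1{10}\Big(1-\frac{81\lambda}{160}\Big)-o(1)\ge\frac{79}{1600}-o(1),$$
uniformly over the class. Multiply by $\sqrt t$, integrate over $[0,T]$, and change variables in the second term. This gives
$$\Big(1+\frac{125}{64}\Big)\sum_{k\le T}\sqrt k\,e(k)\ge\Big(\frac{79}{1600}-o(1)\Big)\frac23T^{3/2}.$$
By Lemma 2.1(a), $B_T-C_T(y^*,P)=\sigma\sqrt{ph}\sum_k\sqrt k\,e(k)$. The relative slack is thus at least $79/4725-o(1)$, and $79/4725>1/60$. □

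**Remark.** When $p=h$, each Scarf bound taken alone remains asymptotically tight over $\mathcal I_4(F)$. To see this, apply Lemma 4.1(i) with $m=1$ and $r=4$ to a symmetric $Z$ with $EZ^2=1$ and $Z^2\in\{1-\epsilon,1+2/\epsilon\}$. Then $EZ^4=3$ and $E|Z|\ge\sqrt{1-\epsilon}$. In this case the loss in Theorem 4.5 comes entirely from requiring one process for all periods.

## 5. Numerical Examples

### 5.1. A Short Horizon

We take the single-station data of Bertsimas and Thiele (2006, §5.2): $\mu=100$, $\sigma=20$, $\hat w=40$, $h=4$, and $p=6$. Condition (14) holds exactly when $T\le6$. For their horizon $T=20$, we use
$$r_k=\max\Big\{\sigma\sqrt k,\ \beta/2+\sqrt{\beta^2/4+(k-1)\sigma^2}\Big\},$$
which satisfies (6). Formula (15) gives the lower bounds below, and the upper bounds are $B_T+c(T\mu+y_T^*)$.

| Unit ordering cost | Worst-case cost of every plan is at least | Worst-case cost of $y^*$ is at most | Gap is at most |
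|---|---|---|---|
| $c=0$ | 5,953 | 6,042.1 | 1.5% |
| $c=1$ | 7,881 | 8,060.3 | 2.3% |

### 5.2. A High Service Level

Let $h=1$ and $p=99$, and suppose that demands have a known gamma distribution and are three-wise independent. The normal approximation suggests a safety stock of $2.326\,\sigma\sqrt k$. By Theorem 4.3, its worst-case cost is asymptotically $12.62$, in units of $\frac23\sigma T^{3/2}$. The safety stock $y_k^*$ costs $\sqrt{99}\approx9.95$ in the same units. The normal approximation is therefore 27% more expensive in the worst case.

## 6. Conclusions

For static plans at a single station, under the assumptions of §2.1, the square-root budgets nearly solve the minimax problem that motivated them. They solve it exactly as long as cumulative demand can pass from Scarf's upper atom to his lower atom in one period. Beyond that horizon, the time needed for this passage lowers the cost by a constant per period, which we have computed for martingale errors. In tree networks with stationary data, a one-period problem determines the leading term, even under three-wise independence with a known marginal.

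Two constants remain undetermined. For uncorrelated demands, we have only placed the second-order coefficient between $1/48$ and $(2\ln2-1)/8$. For four-wise independent demands, we have shown that the leading coefficient falls, but have not found its value. Our lower bounds do not apply to policies that react to observed demand.
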